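\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\CHSH}{\mathrm{CHSH}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Crossed Wirings and the Limits of Monotone Measures\\ for Non-Local Correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beigi and Gohari proved that maximal correlation and two related ribbons are monotone under wirings of no-signaling boxes. These measures inspect one pair of inputs at a time, and their monotonicity is lost when the parties share randomness. We show that inspecting any fixed number of inputs cannot repair this. For every $k$, every no-signaling box is approximated to any precision by a wiring of just two boxes, each of which is local on any $k$ inputs per party. The parties use the two boxes in opposite orders. In a common order, no number of copies violates any Bell inequality with $k$ settings per party. It follows that a wiring monotone that is defined for all finite alphabets, inspects boundedly many inputs at a time and allows common randomness is constant on boxes of full support. Without common randomness, a closed set defined by such inspections either consists of product boxes or makes communication complexity trivial. Our boxes have alphabets of size $2^{O(k)}$, and we prove that two boxes used in opposite orders need exponential size for a constant CHSH violation. We also separate opposite orders from a common order using quantum boxes, with a small violation, and we show that input-dependent orders are strictly stronger than fixed ones.
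\end{abstract}

\section{Introduction}

A no-signaling box $p(ab|xy)$ describes a device shared by Alice and Bob that turns their inputs $x,y$ into outputs $a,b$ and cannot be used to communicate. The standard example is the PR box~\cite{PR}, whose outputs are uniform bits with $a\oplus b=xy$. Parties who hold several boxes can feed outputs of some of them into others. Such an operation is called a \emph{wiring}, and the boxes of any physical theory form a set that is closed under wirings~\cite{Allcock,LVN}.

Beigi and Gohari~\cite{BG} found a general way of producing closed sets. They take a measure of correlation, such as the maximal correlation $\rho$, and extend it to boxes through the worst pair of inputs:
\begin{align}\label{eq:rho}
\rho(p)=\max_{x,y}\rho\big(p(\cdot\,\cdot|xy)\big).
\end{align}
They prove that no wiring produces a value of $\rho$ above the largest value among the boxes used. They prove corresponding statements for the hypercontractivity ribbon and the maximal correlation ribbon, and Wang and Gohari~\cite{WG} have recently done so for matrix $\Phi$-ribbons.

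Two features of~\cite{BG} motivate this paper. First, its monotonicity theorems exclude common randomness. For isotropic boxes beyond the quantum bound this is overcome by a separate convexity argument, and a systematic treatment is left open. Second, the proof for $\rho$ is short when the parties go through the boxes in the same order. Most of the work in~\cite{BG} is needed because their orders may differ and may be chosen adaptively.

We show that these two features are linked. A natural refinement of~\eqref{eq:rho} handles common randomness as long as the order is common. It fails completely once two boxes may be used in opposite orders. The remainder of this section describes the results informally.

\subsection{Inspecting $k$ inputs at a time}

With its inputs fixed, a box is a probability distribution, and common randomness generates every distribution. So no useful measure of the form~\eqref{eq:rho} can allow common randomness. Non-locality first becomes visible with two inputs per party. This suggests maximizing in~\eqref{eq:rho} over the restrictions of $p$ to $k$ inputs per party. We say that a measure of this form has \emph{arity} at most $k$. The measures of~\cite{BG} have arity one.

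The simplest example asks whether all these restrictions are local. We check in Theorem~\ref{thm:ordered} that this property is preserved by wirings in a common order, with common randomness and any number of boxes. For such wirings, therefore, arity two already gives a monotone that allows common randomness and detects every CHSH violation.

\subsection{Crossed wirings}

In a \emph{crossed} wiring of two boxes $p$ and $q$, Alice uses $p$ first and Bob uses $q$ first. Our main result, Theorem~\ref{thm:main}, is the following.
\begin{quote}
\emph{For every $k$, every no-signaling box $t$ is approximated to any precision by a crossed wiring of two boxes that are local on any $k$ inputs per party. If $t$ has full support, then with common randomness the simulation can be made exact.}
\end{quote}
Take $k\geq2$ and let $t$ be the PR box. With unlimited copies of the two boxes in a common order, the CHSH game is won with probability at most $3/4$. With one copy of each in opposite orders, it is won with probability $1-\epsilon$.\\

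\noindent\textbf{The construction.}
Fix a large table whose entry in row $(x,u)$ and column $(y,v)$ is an independent sample from $t(\cdot\,\cdot|xy)$. Box $p$ gives Alice a random row for her input $x$, and lets Bob read his half of the entry in any one column of that row. Box $q$ gives Bob a random column for his input $y$, and lets Alice read her half of the entry in any one row of that column. Used in opposite orders, the boxes deliver the two halves of a single entry. On the other hand, since $t$ is no-signaling, Bob's halves in any $k$ columns have almost the same statistics for all $x$. A small probability of erasure makes these statistics exactly equal, and then $p$ is local on those columns. This last step resembles the correction of almost $k$-wise independent distributions in~\cite{AGM}.\\

\noindent\textbf{Relation to earlier activation results.}
Box $p$ has a no-signaling extension to $k$ Bobs, and $q$ has one to $k$ Alices. Such extensions exclude Bell violations with $k$ settings~\cite{MAG} and are preserved by wirings~\cite{LVN}. The idea of combining resources that are extendible on opposite sides is due to Navascu\'es and V\'ertesi~\cite{NV}, whose work is the closest to ours. They found two $2$-extendible quantum states whose product, under joint quantum measurements, wins the CHSH game with probability about $0.753$. Lang, V\'ertesi and Navascu\'es~\cite{LVN} showed that two closed sets can each obey a Bell-type inequality that their combination violates. Here the activation uses only classical wires, works for every $k$, and comes arbitrarily close to every no-signaling box. Wirings in a common order were singled out by Kaplan et al.~\cite{KKLR} in a study of the number of PR boxes needed to compute a function. We know of no earlier separation between such wirings and general ones that holds for unlimited copies.

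\subsection{Consequences for monotones}

Theorem~\ref{thm:nogo} bounds what can be gained over~\cite{BG} by raising the arity. If common randomness is allowed, every monotone of finite arity is constant on boxes of full support.

If it is not allowed, consider pairs of uniform bits with correlation $\eta$. Maximal correlation shows that they cannot be wired into a box that computes a function $F(x,y)$ as $a\oplus b$ with bias above $\eta$. We show that no monotone of finite arity excludes any bias below $\eta^2$, whatever $F$ is. As a result, a closed set of finite arity that contains a non-product box makes communication complexity trivial in the sense of~\cite{Brassard}.

These statements concern monotones that are defined for all finite alphabets, as those of~\cite{BG} are. They do not restrict monotones of unbounded arity, or monotones defined only for binary boxes.

\subsection{Quantum boxes and adaptive orders}

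The order matters for quantum boxes too. Combining Hardy's paradox~\cite{Hardy} with a hat guessing strategy~\cite{BHKL}, we construct quantum boxes that violate the CHSH inequality in opposite orders and never in a common order. The smallest example has two boxes, with two inputs on one side and three on the other. It wins with probability $3/4+1/288$.

The same guessing strategy shows that an order that depends on a party's input is stronger than any fixed order. We conclude with a complete list of the pairs $(k,l)$ for which locality on $k\times l$ inputs is preserved by each of the three kinds of wirings.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} sets up the notation, and Section~\ref{sec:ordered} proves the closure results for restricted orders. The main construction and its optimality are in Section~\ref{sec:crossed}, and its consequences for monotones are in Section~\ref{sec:monotones}. Section~\ref{sec:quantum} treats quantum boxes and Section~\ref{sec:adaptive} treats adaptive orders. Section~\ref{sec:conclusion} lists open problems. Three proofs are deferred to the appendices.

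%*****************************************************
\section{Boxes and wirings}\label{sec:prelim}

All alphabets are finite, and $[n]=\{1,\dots,n\}$. Every box is no-signaling, so its marginals $p(a|x)$ and $p(b|y)$ are well defined. A box has \emph{full support} if all its probabilities are positive. The \emph{distance} between two boxes with the same alphabets is the maximum over $(x,y)$ of the total variation distance between their outputs. For a box $p$ with binary inputs and outputs, $\CHSH(p)$ is the probability that $a\oplus b=xy$ for uniform $x,y$. We write $p\otimes p'$ for the box that runs $p$ and $p'$ in parallel.

A box is \emph{local} if it has a \emph{local model}, that is, jointly distributed random variables $(A_x)_{x},(B_y)_{y}$ such that each pair $(A_x,B_y)$ has law $p(\cdot\,\cdot|xy)$. Local binary boxes have CHSH value at most $3/4$. We will use the following criterion.
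\begin{itemize}
\item[$(*)$] Suppose that for every $x$ there is a joint law of $A_x$ and $(B_y)_y$ with the correct pair marginals, and that the law of $(B_y)_y$ does not depend on $x$. Then the box is local.
\end{itemize}
Indeed, one can draw $(B_y)_y$ first, and then each $A_x$ from its conditional law.

In a \emph{deterministic wiring} of $p_1,\dots,p_n$, Alice has a decision tree for each of her inputs $x'$. Each node names an unused box and an input for it, and has one child for each output. A leaf, reached after all boxes are used, names her final output. Bob has similar trees. Given $x',y'$, the output strings $a_1\dots a_n$ and $b_1\dots b_n$ determine the two branches, and hence the inputs $x_i,y_i$ of all boxes. These strings occur with probability
\begin{align}\label{eq:product}
\prod_{i=1}^n p_i(a_ib_i|x_iy_i),
\end{align}
and the final outputs form a no-signaling box; see~\cite[Section 3]{BG}. A \emph{wiring} is a mixture of deterministic wirings. It is \emph{without common randomness} if the two parties' trees are chosen independently. Common randomness is allowed unless we exclude it.

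\begin{definition}
In a deterministic wiring, a party's order is \emph{fixed} if it is the same on all branches of all of that party's trees. The wiring is \emph{fixed-order} if both orders are fixed, and \emph{ordered} if they are fixed and equal. A \emph{crossed} wiring of $p$ and $q$ is one in which Alice's order is $p,q$ and Bob's is $q,p$. The same names apply to mixtures of such wirings.
\end{definition}

Sets of boxes may contain boxes with any finite alphabets. A set is \emph{closed} under a class of wirings if it contains the result of every such wiring of its members, with repetitions allowed. Unlike~\cite{LVN}, we do not require symmetry between the parties.

\begin{definition}
A $k\times l$ \emph{restriction} of a box keeps at most $k$ inputs of Alice and at most $l$ inputs of Bob. For $k,l\in\{1,2,\dots,\infty\}$, let $\cL_{k,l}$ be the set of boxes all of whose $k\times l$ restrictions are local. A set $\cC$ has \emph{arity at most $k$} if it contains every box all of whose $k\times k$ restrictions lie in $\cC$.
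\end{definition}

\begin{definition}
A box $p$ is \emph{$k$-extendible on Bob's side} if there is a no-signaling box for Alice and $k$ Bobs whose marginal on Alice and any one Bob is $p$. Here no-signaling means that the sum over any party's output does not depend on that party's input. Extendibility on Alice's side is defined symmetrically.
\end{definition}

The next lemma is essentially contained in~\cite{MAG,LVN}. A proof is given in Appendix~\ref{app:ext}.

\begin{lemma}\label{lem:ext}
\begin{enumerate}
\item[\rm(i)] A box that is $k$-extendible on Bob's side lies in $\cL_{\infty,k}$. For $k=2$ the converse holds.
\item[\rm(ii)] The set of boxes that are $k$-extendible on Bob's side is closed under all wirings.
\end{enumerate}
\end{lemma}

%*****************************************************
\section{Wirings with restricted orders}\label{sec:ordered}

\begin{theorem}\label{thm:ordered}
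For all $k,l$ the following hold.
\begin{enumerate}
\item[\rm(i)] $\cL_{k,l}$ is closed under ordered wirings.
\item[\rm(ii)] $\cL_{\infty,l}$ is closed under wirings in which Bob's order is fixed.
\end{enumerate}
\end{theorem}

The reason is that $k$ runs of a protocol that advance in step never put more than $k$ different inputs into a box.

\begin{proof}
The sets are convex, so we may assume that the wiring is deterministic.

(i) Let the common order be $1,\dots,n$. Fix a set $S$ of at most $k$ inputs $x'$ and a set $T$ of at most $l$ inputs $y'$. We generate jointly one transcript of Alice for each $x'\in S$ and one transcript of Bob for each $y'\in T$. Suppose that all of them have been generated up to box $i-1$. They determine inputs $x_i(x')$ and $y_i(y')$ for box $i$, and these define a $k\times l$ restriction of $p_i$. Draw a fresh sample from a local model of this restriction. Append $A_{x_i(x')}$ to the transcript of $x'$ and $B_{y_i(y')}$ to that of $y'$.

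Fix a pair $(x',y')$. Given everything drawn before step $i$, its two new outputs have law $p_i(\cdot\,\cdot|x_i(x')y_i(y'))$, which depends only on the transcripts of $x'$ and $y'$. Hence these two transcripts have law~\eqref{eq:product}. The final outputs therefore form a local model on $S\times T$.

(ii) Since alphabets are finite, we may assume $l<\infty$. For $\mathbf y=(y^1,\dots,y^l)$, choose a local model of $p_i$ restricted to these inputs of Bob. Let $\bar p_i(a\,\mathbf b|x\,\mathbf y)$ be the law of $(A_x,B_{y^1},\dots,B_{y^l})$ in that model. Then $\bar p_i$ is a bipartite no-signaling box.

Fix $l$ inputs of Bob for the wiring. As his order is fixed, he can run the corresponding $l$ trees side by side on the boxes $\bar p_i$. This is a wiring, so the joint law of his $l$ final outputs does not depend on $x'$. To find the joint law of Alice's transcript and his $j$-th run, sum~\eqref{eq:product} over the outputs of the other runs, beginning with his last box. Each step turns a factor $\bar p_i$ into $p_i(a_ib_i^j|x_iy_i^j)$, which involves no other run. The result is the law given by the original wiring, and $(*)$ applies.
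\end{proof}

%*****************************************************
\section{Crossed wirings}\label{sec:crossed}

The following is the main result of the paper.

\begin{theorem}\label{thm:main}
Let $t$ be a no-signaling box.
\begin{enumerate}
\item[\rm(i)] For every $\epsilon>0$ and $k\geq1$ there are a box $p$, $k$-extendible on Bob's side, and a box $q$, $k$-extendible on Alice's side, such that a crossed wiring of $p$ and $q$ without common randomness is within distance $\epsilon$ of $t$. Their alphabets have size at most $C^k$, where $C$ depends only on $t$ and $\epsilon$.
\item[\rm(ii)] If $t$ has full support, then for every $k$ there are boxes $p,q$ with the same extendibility properties such that a crossed wiring of them, with common randomness, equals $t$.
\end{enumerate}
\end{theorem}

For the proof we need some notation. A \emph{table} of size $N$ has rows $r=(x,u)\in\mathcal X\times[N]$, columns $c=(y,v)\in\mathcal Y\times[N]$ and entries $(\alpha_{rc},\beta_{rc})\in\mathcal A\times\mathcal B$, where the alphabets are those of $t$. For a set $S$ of columns and $b_S=(b_c)_{c\in S}$ put
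\begin{align*}
\pi_S(b_S)=\prod_{c=(y,v)\in S}t(b_c|y),\qquad
\hat\pi_{S,x}(b_S)=\frac1N\,\#\big\{u:\ \beta_{(x,u)c}=b_c\text{ for all }c\in S\big\}.
\end{align*}

\begin{lemma}\label{lem:table}
For every box $t$ and $\delta\in(0,1)$ there is an integer $K$ such that, for every $k\geq1$, some table of size $N=K^k$ has the following properties.
\begin{enumerate}
\item[\rm(i)] $(1-\delta)\hat\pi_{S,x}(b_S)\leq\pi_S(b_S)$ for all $x$, all $S$ with $|S|\leq k$, and all $b_S$.
\item[\rm(ii)] The same holds with the parties exchanged, that is, for the entries $\alpha$ in any $k$ or fewer rows.
\item[\rm(iii)] For all $x,y$, the $N^2$ entries in rows $(x,\cdot)$ and columns $(y,\cdot)$ lie in the support of $t(\cdot\,\cdot|xy)$, and their empirical law is within total variation distance $\delta$ of $t(\cdot\,\cdot|xy)$.
\end{enumerate}
\end{lemma}

A table of independent samples from $t$ has these properties with positive probability. The estimate is in Appendix~\ref{app:table}.

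\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Assume $\epsilon\leq1$, and take a table from Lemma~\ref{lem:table} with $\delta=\epsilon/3$. In box $p$, Alice inputs $x\in\mathcal X$ and receives an element of $[N]\cup\{\bot\}$. Bob inputs a column and receives an element of $\mathcal B$. For every set $S$ of at most $k$ columns define
\begin{align}
p_S(u,b_S|x)&=\frac{1-\delta}{N}\,\mathbf 1\big[b_c=\beta_{(x,u)c}\text{ for all }c\in S\big],\qquad u\in[N],\label{eq:pS}\\
p_S(\bot,b_S|x)&=\pi_S(b_S)-(1-\delta)\hat\pi_{S,x}(b_S).\label{eq:pSbot}
\end{align}
These numbers are non-negative by Lemma~\ref{lem:table}(i). Their sum over Alice's output is $\pi_S(b_S)$, a probability distribution that does not depend on $x$. Their sum over one coordinate $b_c$ is $p_{S\setminus\{c\}}$, because~\eqref{eq:pS} and both terms of~\eqref{eq:pSbot} have this property.

Let $p(\cdot\,\cdot|x\,c)=p_{\{c\}}(\cdot\,\cdot|x)$. If $k$ Bobs hold inputs $c_1,\dots,c_k$, draw a sample from $p_S(\cdot\,\cdot|x)$ with $S=\{c_1,\dots,c_k\}$ and give $b_{c_j}$ to the $j$-th Bob. By the previous paragraph this is a no-signaling extension of $p$.

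Define $q$ in the same way with the parties exchanged, using Lemma~\ref{lem:table}(ii). Thus Bob inputs $y$ and receives $v\in[N]\cup\{\bot\}$. Alice inputs a row $r$, and if $v\neq\bot$ she receives $\alpha_{r(y,v)}$. This box is $k$-extendible on Alice's side.

The wiring is as follows. Alice puts $x$ into $p$ and receives $u$. If $u\neq\bot$, she puts $(x,u)$ into $q$ and outputs the result. Otherwise she gives $q$ an arbitrary input and outputs a private sample from $t(a|x)$. Bob acts symmetrically, starting with $q$. By~\eqref{eq:product} and~\eqref{eq:pS}, the probability that they receive $u,v\in[N]$ and output $a,b$ is
\begin{align}\label{eq:wired}
\frac{(1-\delta)^2}{N^2}\,\mathbf 1\big[(a,b)=(\alpha_{(x,u)(y,v)},\beta_{(x,u)(y,v)})\big].
\end{align}
So with probability $(1-\delta)^2\geq1-2\delta$ they output a uniformly chosen one of the $N^2$ entries belonging to $(x,y)$. By Lemma~\ref{lem:table}(iii), the distance to $t$ is at most $3\delta=\epsilon$.

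(ii) Fix $k$. Let $\mathcal K$ be the set of boxes with the alphabets of $t$ that are crossed wirings of some pair $p,q$ with the stated extendibility. Given two such pairs $p,q$ and $p',q'$, the pair $p\otimes p',\,q\otimes q'$ is another one by Lemma~\ref{lem:ext}(ii). Common randomness can decide which of the factors are used, so $\mathcal K$ is convex. By (i), its closure is the whole no-signaling polytope. A convex set in finite dimension has the same relative interior as its closure, and boxes of full support lie in the relative interior of the polytope. Hence $t\in\mathcal K$.
\end{proof}

\begin{corollary}\label{cor:separation}
For all $k\geq2$ and $\epsilon>0$ there is a single box with the following properties. Every ordered wiring of any number of its copies satisfies all Bell inequalities with at most $k$ settings per party. A crossed wiring of two copies has CHSH value at least $1-\epsilon$.
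\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(i) to the PR box and take $p\otimes q$. By Lemma~\ref{lem:ext}(i) and Theorem~\ref{thm:ordered}(i), this box and all ordered wirings of its copies lie in $\cL_{k,k}$. In the crossed wiring, use the first copy as $p$ and the second as $q$.
\end{proof}

Neither the exponential size nor the error $\epsilon$ in Theorem~\ref{thm:main}(i) can be avoided in general.

\begin{theorem}\label{thm:optimal}
Let $2\leq k<\infty$, let $p\in\cL_{2,k}$ have $N$ possible outputs for Alice, and let $q\in\cL_{2,2}$. Every binary box $w$ that is a crossed wiring of $p$ and $q$ satisfies
$$\CHSH(w)\leq\frac34+\sqrt{\frac{\ln N}{k}}\qquad\text{and}\qquad\CHSH(w)<1.$$
\end{theorem}

Thus a value of $3/4+\gamma$ requires $N\geq e^{\gamma^2k}$. The proof is in Appendix~\ref{app:optimal}. Its first half is a subsampling argument of the kind used for free games in~\cite{AIM}, and is related to the de Finetti theorem of~\cite{BH}.

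%*****************************************************
\section{Monotones of finite arity}\label{sec:monotones}

Let $D_\eta$ be the box with one input per party whose outputs are uniform bits that agree with probability $(1+\eta)/2$. For a function $F:\mathcal X\times\mathcal Y\to\{0,1\}$ and $\theta\in[0,1]$ let
$$F_\theta(ab|xy)=\tfrac14\big(1+\theta(-1)^{a\oplus b\oplus F(x,y)}\big).$$
For $F(x,y)=xy$ these are the isotropic boxes.

\begin{theorem}\label{thm:nogo}
Let $\cC$ be a non-empty set of boxes of arity at most $k<\infty$.
\begin{enumerate}
\item[\rm(i)] If $\cC$ is closed under wirings with common randomness, then it contains every no-signaling box of full support.
\item[\rm(ii)] If $\cC$ is closed under wirings without common randomness and contains $D_\eta$, then it contains $F_\theta$ for every $F$ and every $0<\theta<\eta^2$.
\end{enumerate}
\end{theorem}

The bound $\eta^2$ in (ii) cannot be replaced by anything larger than $\eta$. Indeed, by~\cite{BG} the set $\{p:\rho(p)\leq\eta\}$ satisfies the hypotheses, and $\rho(F_\theta)=\theta$.

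\begin{proof}
(i) The parties may ignore their boxes and use only common randomness, so $\cC$ contains all local boxes. By its arity it contains $\cL_{k,k}$. Now apply Lemma~\ref{lem:ext}(i) and Theorem~\ref{thm:main}(ii).

(ii) Choose $\delta\in(0,1)$ with $(1-\delta)^2\eta^2=\theta$. Construct $p$ and $q$ as in the proof of Theorem~\ref{thm:main}(i), with this $\delta$ and $t=F_1$. Let $\tilde p$ be $p$ with Bob's output flipped with probability $(1-\eta)/2$. Let $\tilde q$ be $q$ with the same noise on Alice's output.

Restrict Bob's inputs in $\tilde p$ to a set $S$ of at most $k$ columns. We simulate this restriction from copies $(Z_c,Z'_c)$, $c\in S$, of $D_\eta$. Alice's bits $Z_S$ are uniform, so their law is $\pi_S$. On input $x$ she privately draws her output from $p_S(\cdot\,\cdot|x)$ conditioned on $b_S=Z_S$. On input $c$ Bob outputs $Z'_c$. This gives exactly the restricted box, and uses no common randomness. So all $k\times k$ restrictions of $\tilde p$ lie in $\cC$, and $\tilde p\in\cC$. Symmetrically, $\tilde q\in\cC$.

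Apply the crossed wiring of that proof to $\tilde p$ and $\tilde q$. Each final output is uniform, since it is either a private uniform bit or the output of a box with uniform marginal. By~\eqref{eq:wired} and Lemma~\ref{lem:table}(iii), with probability $(1-\delta)^2$ the outputs are independently flipped versions of two bits with sum $F(x,y)$. Otherwise at least one of them is a private uniform bit. Hence $\E[(-1)^{a\oplus b}]=(1-\delta)^2\eta^2(-1)^{F(x,y)}$, and the wired box is $F_\theta$.
\end{proof}

In terms of measures, the theorem reads as follows.

\begin{corollary}\label{cor:monotone}
Let $\mu$ be a real function on all boxes such that, for some $k<\infty$, $\mu(p)$ is always the maximum of $\mu$ over the $k\times k$ restrictions of $p$. Suppose that $\mu(w)\leq\max_i\mu(p_i)$ whenever $w$ is a wiring of $p_1,\dots,p_n$ without common randomness. Then $\mu(F_\theta)\leq\mu(D_\eta)$ for all $F$ and $0<\theta<\eta^2$. If the same monotonicity holds with common randomness, then $\mu$ is constant on boxes of full support.
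\end{corollary}

\begin{proof}
For any box $p$, the set $\{w:\mu(w)\leq\mu(p)\}$ is non-empty, closed, and of arity at most $k$. For the first claim take $p=D_\eta$. For the second, Theorem~\ref{thm:nogo}(i) gives $\mu(w)\leq\mu(p)$ for every $p$ and every $w$ of full support.
\end{proof}

\begin{corollary}\label{cor:cc}
Let $\cC$ have finite arity and be closed under wirings without common randomness. If $\cC$ contains a box not of the form $p(a|x)p(b|y)$, then there is $\theta>0$ such that every Boolean function can be computed, with success probability $(1+\theta)/2$ on each input, using one box from $\cC$ and one bit of communication.
\end{corollary}

\begin{proof}
There are $a_0,b_0,x,y$ with $\eta:=p(a_0b_0|xy)-p(a_0|x)p(b_0|y)>0$. The parties input $x,y$. Alice outputs a random sign with mean $\mathbf 1[a=a_0]-p(a_0|x)$, and Bob does likewise. The two signs are unbiased and have correlation $\eta$, so $D_\eta\in\cC$. Take $\theta=\eta^2/2$ in Theorem~\ref{thm:nogo}(ii), and let Alice send her output of $F_\theta$ to Bob.
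\end{proof}

%*****************************************************
\section{Example: quantum boxes}\label{sec:quantum}

The boxes of Theorem~\ref{thm:main} need not be quantum. We now show that the order of use matters within quantum mechanics as well.

\begin{theorem}\label{thm:quantum}
For every $2\leq k<\infty$ there are quantum boxes $p\in\cL_{\infty,k}$ and $q\in\cL_{k,\infty}$ such that a fixed-order wiring of finitely many copies of them has CHSH value above $3/4$. For $k=2$, a crossed wiring of one copy of each has value $3/4+1/288$.
\end{theorem}

By Theorem~\ref{thm:ordered}(i), no ordered wiring of these boxes exceeds $3/4$. By Lemma~\ref{lem:ext}, neither does any wiring of copies of $p$ alone or of $q$ alone.

We use the following fact about hat guessing on complete bipartite graphs. Its short proof is included.

\begin{lemma}[\cite{BHKL}]\label{lem:hats}
For every $d\geq2$ there are $n,n'$ and maps $\sigma:\Z_d^n\to\Z_d^{n'}$ and $\tau:\Z_d^{n'}\to\Z_d^n$ with the following property. For all $r\in\Z_d^n$ and $s\in\Z_d^{n'}$, either $\tau(s)_i=r_i$ for some $i$ or $\sigma(r)_j=s_j$ for some $j$. For $d=2$ one can take $n=n'=1$.
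\end{lemma}

\begin{proof}
Let $n=d-1$, index the coordinates of $s$ by all functions $\phi:\Z_d^n\to\Z_d$, and put $\sigma(r)_\phi=\phi(r)$. Given $s$, consider the strings $r$ with $\phi(r)\neq s_\phi$ for every $\phi$. There are at most $d-1$ of them, because any $d$ distinct strings are mapped onto $\Z_d$ by some $\phi$. Choose $\tau(s)$ to agree with the $i$-th of these strings in coordinate $i$. For $d=2$ one can instead take $\sigma(r)=r$ and $\tau(s)=s+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
We start from Hardy's box $h$~\cite{Hardy}. The parties share $(|00\rangle+|01\rangle+|10\rangle)/\sqrt3$. Setting $1$ measures in the computational basis. Setting $0$ measures in the basis $|\pm\rangle$, with outcome $1$ for $|-\rangle$. Then
\begin{align}\label{eq:hardy}
h(10|01)=h(01|10)=h(11|11)=0,
\end{align}
and on settings $00$ the outcomes $00,01,10,11$ have probabilities $(\frac34,\frac1{12},\frac1{12},\frac1{12})$.

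Let $d=2k-2$. Box $p$ contains one copy of $h$ and a hidden uniform $r\in\Z_d$ that is available to both of its halves. Alice inputs $x\in\{0,1\}$ and receives the bit produced by $h$ on setting $x$. If $x=1$ she also receives $r$. Bob inputs either the symbol $\star$ or a guess $g\in\Z_d$. On input $\star$ he receives the bit produced by $h$ on setting $0$. On input $g$ he receives the bit produced on setting $1$ if $g=r$, and the bit $1$ if $g\neq r$. This box is quantum. Let $q$ be the same box with the parties exchanged.

We first show that $p\in\cL_{\infty,k}$. Independently of $r$, draw a Markov chain $\alpha_0-\beta_1-\alpha_1-\beta_0$ in which each adjacent pair $(\alpha_x,\beta_y)$ has law $h(\cdot\,\cdot|xy)$. Put
$$A_1=(\alpha_1,r),\qquad B_\star=\beta_0,\qquad B_g=\begin{cases}\beta_1&\text{if }g=r,\\1&\text{otherwise.}\end{cases}$$
All pairs containing $A_1$ have the correct law. For a restriction that omits $\star$, the choice $A_0=\alpha_0$ completes a local model.

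It remains to treat the inputs $\{\star\}\cup G$ with $|G|=k-1=d/2$. Put $A_0=\alpha_0$ if $r\in G$, and $A_0=\beta_0$ otherwise. As $\alpha_0$ and $\beta_0$ have the same law, $(A_0,B_g)$ has the correct law for each $g\in G$. By~\eqref{eq:hardy}, $\alpha_0=1$ forces $\beta_1=1$, then $\alpha_1=0$, and then $\beta_0=0$. Each of $\alpha_0,\beta_0$ equals $1$ with probability $1/6$, so $(\alpha_0,\beta_0)$ has law $(\frac23,\frac16,\frac16,0)$. The law of $(A_0,B_\star)$ is therefore
$$\tfrac12\big(\tfrac23,\tfrac16,\tfrac16,0\big)+\tfrac12\big(\tfrac56,0,0,\tfrac16\big)=\big(\tfrac34,\tfrac1{12},\tfrac1{12},\tfrac1{12}\big),$$
as required. By symmetry, $q\in\cL_{k,\infty}$.

Now take $n$ copies of $p$ and $n'$ copies of $q$, with $n,n',\sigma,\tau$ from Lemma~\ref{lem:hats}. Write $r\in\Z_d^n$ and $s\in\Z_d^{n'}$ for their hidden values. Alice puts her input $x'$ into all copies of $p$. If $x'=0$, she then puts $\star$ into all copies of $q$. If $x'=1$, she has learned $r$, and she gives them the guesses $\sigma(r)$. Bob acts symmetrically, starting with the copies of $q$ and using $\tau(s)$. Each party outputs the AND of the $n+n'$ bits received. Call the resulting box $w$.

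On inputs $00$, all copies of $h$ are used on settings $00$, so $w(11|00)=12^{-(n+n')}$. Suppose that one party has input $0$ and the other has input $1$. In any box where the first receives the bit $1$, so does the second, either by~\eqref{eq:hardy} or because of a wrong guess. Hence $w(10|01)=w(01|10)=0$. On inputs $11$, some guess is right by Lemma~\ref{lem:hats}. In that box $h$ is used on settings $11$, so the two bits are not both $1$, and $w(11|11)=0$. Every binary no-signaling box satisfies
$$\CHSH(w)=\tfrac34+\tfrac12\big[w(11|00)-w(10|01)-w(01|10)-w(11|11)\big].$$
So $\CHSH(w)=\frac34+\frac12\cdot12^{-(n+n')}$. For $k=2$ we have $d=2$ and may take $n=n'=1$.
\end{proof}

%*****************************************************
\section{Adaptive orders}\label{sec:adaptive}

By Theorem~\ref{thm:ordered}(ii), the sets $\cL_{\infty,l}$ survive all fixed-order wirings. The wirings of~\cite{BG} also let a party choose the order during the protocol. This freedom gives strictly more power, even when the choice depends only on the party's input.

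\begin{theorem}\label{thm:adaptive}
For every $3\leq l<\infty$ there is a box $p\in\cL_{\infty,l}$ such that a wiring of finitely many copies of $p$, in which Bob's order depends on his input, lies outside $\cL_{2,3}$.
\end{theorem}

The box below shares Alice's input among three possible outputs of Bob, in the manner of a conditional disclosure of secrets~\cite{GIKM}.

\begin{proof}
Let $d=l+1$. Alice inputs a bit $x$. Independently for each $(z,g)\in\Z_d^2$, the box draws three bits $\xi^0_{zg},\xi^1_{zg},\xi^2_{zg}$ uniformly subject to
\begin{align}\label{eq:shares}
\xi^0_{zg}\oplus\xi^1_{zg}\oplus\xi^2_{zg}=x.
\end{align}
Alice receives all of these bits. Bob has three kinds of input.
\begin{itemize}
\item On input $\mathsf{ref}$ he receives a uniform $z\in\Z_d$ and the bits $\xi^0_{zg}$ for all $g$.
\item On input $\mathsf{hat}$ he receives a uniform $r\in\Z_d$ and the bits $\xi^1_{zg}$ with $z+g=r$.
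\item On input $g\in\Z_d$, called a guess, he receives the bits $\xi^2_{zg}$ for all $z$.
\end{itemize}
Here $z$ and $r$ are independent of the bits.

Any $l$ inputs of Bob omit some guess $g^*$. Answer all $l$ of them from the same bits, with $z$ uniform and $r=z+g^*$. Each answer has the correct joint law with Alice's output. The only triple whose bits $\xi^0$ and $\xi^1$ can both be revealed is $(z,g^*)$, and its bit $\xi^2$ is not revealed. Any two bits of a triple are uniform and independent, so the joint law of the answers does not depend on $x$. By $(*)$, $p\in\cL_{\infty,l}$.

Take a first group of $n$ copies and a second group of $n'$ copies, with $n,n',\sigma,\tau$ from Lemma~\ref{lem:hats}. Alice puts her input bit into all of them. Bob has three inputs. On input $0$ he puts $\mathsf{ref}$ into all copies. On input $1$ he puts $\mathsf{hat}$ into the first group, obtains $r\in\Z_d^n$, and gives the second group the guesses $\sigma(r)$. On input $2$ he puts $\mathsf{hat}$ into the second group, obtains $s\in\Z_d^{n'}$, and gives the first group the guesses $\tau(s)$. Both parties output everything they receive.

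Suppose that the wired box has a local model $A_0,A_1,B_0,B_1,B_2$. Almost surely, every bit $\xi$ reported in $B_0$, $B_1$ or $B_2$ agrees with the corresponding bit in both $A_0$ and $A_1$. With positive probability, all the values $z$ in $B_0$ are zero. On this event read $r$ from $B_1$ and $s$ from $B_2$. By Lemma~\ref{lem:hats}, there is a copy for which the guess $g$ made in one of $B_1,B_2$ equals the value returned by $\mathsf{hat}$ in the other. For this copy, $B_0,B_1,B_2$ together report all three bits of the triple $(0,g)$. By~\eqref{eq:shares} their sum is $0$ according to $A_0$ and $1$ according to $A_1$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:classification}
Let $k,l\in\{2,3,\dots,\infty\}$. The set $\cL_{k,l}$ is
\begin{enumerate}
\item[\rm(i)] always closed under ordered wirings;
\item[\rm(ii)] closed under fixed-order wirings if and only if $k=\infty$ or $l=\infty$;
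\item[\rm(iii)] closed under all wirings if and only if $(k,l)$ is $(2,\infty)$, $(\infty,2)$ or $(\infty,\infty)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:ordered} and its mirror image give (i) and the closure in (ii). If $k$ and $l$ are finite, Corollary~\ref{cor:separation} with $\max\{k,l\}$ shows that closure fails for crossed wirings. If one index is infinite and the other is finite and at least $3$, Theorem~\ref{thm:adaptive} or its mirror image shows that it fails for general wirings. The sets $\cL_{\infty,2}$ and $\cL_{2,\infty}$ are closed by Lemma~\ref{lem:ext}. Finally, $\cL_{\infty,\infty}$ is the set of local boxes, which is closed because each of its members is a mixture of deterministic boxes.
\end{proof}

For fixed alphabets each $\cL_{k,l}$ is a polytope. The separations between the three kinds of wirings therefore hold for approximate simulation too.

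%*****************************************************
\section{Conclusion}\label{sec:conclusion}

The measures of Beigi and Gohari are monotone for every order of use, but not in the presence of common randomness. Locality on $k\times k$ inputs tolerates common randomness, but needs a common order. We proved that no measure of finite arity has both properties, unless it is constant on boxes of full support. A general monotone that allows common randomness must therefore examine unboundedly many inputs of at least one party at once, as extendibility does.

Several questions remain open. A crossed wiring of two boxes from $\cL_{2,2}$ never gives an exact PR box, and we do not know whether a wiring of more such boxes can. The best bound in Theorem~\ref{thm:nogo}(ii) lies between $\eta^2$ and $\eta$. The violation in Theorem~\ref{thm:quantum} is small, and we do not know whether quantum boxes allow a violation that is independent of $k$. Finally, all our examples have at least three inputs on one side. It would be interesting to know whether the order matters for unlimited copies of a box with binary inputs and outputs.

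%*****************************************************
\appendix

\section{Proof of Lemma~\ref{lem:ext}}\label{app:ext}

(i) Given at most $k$ inputs of Bob, hand them to the $k$ Bobs of the extension, with repetitions if needed. The joint law of their outputs does not depend on $x$, so $(*)$ applies.

Conversely, let $p\in\cL_{\infty,2}$. For each $(y_1,y_2)$, choose a local model of $p$ restricted to these inputs of Bob, and let $\bar p(ab_1b_2|xy_1y_2)$ be the law of $(A_x,B_{y_1},B_{y_2})$. Its sum over $a$ does not depend on $x$. Its sums over $b_2$ and over $b_1$ are $p(ab_1|xy_1)$ and $p(ab_2|xy_2)$. So $\bar p$ is an extension.

(ii) Extensions can be mixed, so consider a deterministic wiring. Let each of the $k$ Bobs follow Bob's trees on his own parts of the extensions $\bar p_i$. Give the $k+1$ output strings the weight $\prod_i\bar p_i$, as in~\eqref{eq:product}. Fix the inputs and output strings of all parties but one, and sum over the branches of the remaining party's tree, working from the leaves to the root. Each step replaces a factor $\bar p_i$ by its marginal on the other parties, which does not depend on the input at that node. The total is the product of these marginals, and is the same for every tree. This is the no-signaling condition. Removing all Bobs but one in this way leaves~\eqref{eq:product}. So the weights are normalized and define an extension of the wired box.\hfill$\Box$

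\section{Proof of Lemma~\ref{lem:table}}\label{app:table}

Let $L$ be the largest alphabet size of $t$, and let $m$ be the smallest non-zero number among $t(a|x)$ and $t(b|y)$. Draw all entries independently, the one in row $(x,u)$ and column $(y,v)$ from $t(\cdot\,\cdot|xy)$.

Since $t$ is no-signaling, $\beta_{(x,u)(y,v)}$ has law $t(\cdot|y)$ for every $x$. Hence $N\hat\pi_{S,x}(b_S)$ is binomial with parameters $N$ and $\pi_S(b_S)$. If $\pi_S(b_S)=0$, it vanishes almost surely. Otherwise $\pi_S(b_S)\geq m^k$, and the Chernoff bound gives
$$\Pr\big[\hat\pi_{S,x}(b_S)>(1+\delta)\pi_S(b_S)\big]\leq\exp(-\delta^2m^kN/3).$$
There are at most $L(L^2N)^k$ triples $(x,S,b_S)$ with $1\leq|S|\leq k$, and $(1-\delta)(1+\delta)\leq1$. The same argument applies to rows. So the probability that (i) or (ii) fails is at most
$$2L(L^2N)^k\exp(-\delta^2m^kN/3).$$
Put $N=K^k$ with $mK\geq4$. Then $m^kN\geq4^{k-1}mK\geq k^2mK$, and the last bound is at most
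$$\exp\Big(k^2\big[\ln(2L^3K)-\delta^2mK/3\big]\Big).$$
This tends to zero as $K\to\infty$, uniformly in $k$.

The support condition in (iii) holds almost surely. Each empirical frequency in (iii) has standard deviation at most $1/N$, so for each $(x,y)$ the expected total variation distance is at most $L^2/N$. By Markov's inequality and a union bound, (iii) fails with probability at most $L^4/(\delta K)$. For large $K$, all three properties hold with positive probability.\hfill$\Box$

\section{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}

There are finitely many deterministic crossed wirings and $\CHSH$ is affine, so we may assume that the wiring is deterministic. Denote the inputs of $w$ by $x,y$. Let $u$ be Alice's output from $p$ and $v$ be Bob's output from $q$. Let $a'$ and $b'$ be their outputs from their second boxes. Alice's input to $p$ is determined by $x$, and Bob's by $c=(y,v)$, so we write $p(ub'|x,c)$. Similarly we write $q(a'v|(x,u),y)$. By~\eqref{eq:product}, the joint law is
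\begin{align}\label{eq:crossed-law}
p(ub'|x,c)\;q(a'v|(x,u),y).
\end{align}

\noindent\emph{The first bound.}
Draw $c=(y,v)$ with $y$ uniform and $v$ from $q(v|y)$. Let $\omega(x,u,c,b')\in[0,1]$ be the probability of winning when $a'$ is drawn from $q(\cdot\,\cdot|(x,u),y)$ conditioned on $v$. By~\eqref{eq:crossed-law}, $\CHSH(w)=\E_c[V(c)]$, where
$$V(c)=\frac12\sum_{x,u,b'}p(ub'|x,c)\,\omega(x,u,c,b').$$
For a pair $\mathbf u=(u_0,u_1)$ of outputs of Alice, define
$$G(\mathbf u,c)=\max_{b'}\frac12\sum_x\omega(x,u_x,c,b').$$
Then $\E_c[G(\mathbf u,c)]$ is the CHSH value of a wiring of $q$ alone, in which Alice acts as if she had received $u_x$ and Bob as if he had received a maximizing $b'$. Since $q\in\cL_{2,2}$, this value is at most $3/4$.

Let $c_1,\dots,c_k$ be independent copies of $c$. Together with $x=0,1$ they define a $2\times k$ restriction of $p$. Let $\mathbf U$ be the pair of Alice's outputs in a local model of it. Then $V(c_i)\leq\E_{\mathbf U}[G(\mathbf U,c_i)]$ for every $i$, and so
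$$\frac1k\sum_iV(c_i)\leq\max_{\mathbf u}\frac1k\sum_iG(\mathbf u,c_i).$$
The left side has expectation $\CHSH(w)$. The right side is a maximum of $N^2$ averages, each with mean at most $3/4$. By Hoeffding's lemma each average is sub-Gaussian with variance proxy $1/(4k)$. Hence the maximum has expectation at most $\frac34+\sqrt{2\ln(N^2)/(4k)}=\frac34+\sqrt{(\ln N)/k}$.

\vspace{.15in}
\noindent\emph{The second bound.}
Suppose that $\CHSH(w)=1$. By~\eqref{eq:crossed-law}, for fixed $x,y$ the variables $u$ and $v$ are independent, and given $(u,v)$ the final outputs $a$ and $b$ are independent. As $a\oplus b=xy$, both outputs are then determined by $(x,u,y,v)$ whenever $p(u|x)q(v|y)>0$. Let $b_{xy}(u,v)$ be Bob's output, and define the matrices
$$M_{xy}(u,v)=\sqrt{p(u|x)q(v|y)}\,(-1)^{b_{xy}(u,v)}.$$
The corresponding matrices for Alice's output are $(-1)^{xy}M_{xy}$.

Take $(0,v)$ and $(1,v')$ of positive probability, and a local model of the $2\times2$ restriction of $p$ that they define. Let $U_0,U_1$ be Alice's variables in it. The two final outputs that Bob computes from his variables equal $b_{x0}(U_x,v)$ and $b_{x1}(U_x,v')$ almost surely, for both values of $x$. So the correlation of these two bits can be computed with either $x$, which gives
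\begin{align}\label{eq:gram1}
M_{00}^TM_{01}=M_{10}^TM_{11}.
\end{align}
The same argument for $q$, applied to any two pairs $(x,u)$ and $(x',u')$, shows that $(-1)^{(x+x')y}M_{xy}M_{x'y}^T$ does not depend on $y$. In particular,
\begin{align}\label{eq:gram2}
M_{01}M_{11}^T=-M_{00}M_{10}^T,\qquad M_{01}M_{01}^T=M_{00}M_{00}^T.
\end{align}
We compute a Frobenius norm in two ways. By~\eqref{eq:gram1} and the first identity in~\eqref{eq:gram2},
$$\|M_{00}^TM_{01}\|^2=\tr\big(M_{00}^TM_{01}M_{11}^TM_{10}\big)=-\tr\big(M_{00}^TM_{00}M_{10}^TM_{10}\big)\leq0.$$
By the second identity in~\eqref{eq:gram2}, and since $M_{00}\neq0$,
$$\|M_{00}^TM_{01}\|^2=\tr\big(M_{00}M_{00}^TM_{01}M_{01}^T\big)=\|M_{00}M_{00}^T\|^2>0.$$
This contradiction shows that $\CHSH(w)<1$.\hfill$\Box$

\end{document}
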